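# Unfolded ISTA Converges Linearly Beyond the ℓ₁ Phase Transition and Down to the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned ISTA (LISTA) is known to converge linearly on signals so sparse that $\ell_1$ minimization already recovers them. We prove that the same network can recover signals that $\ell_1$ minimization cannot. We study LISTA with coupled weights, which keeps one iterate, uses only soft thresholding, and has no Onsager correction. With depth and spectral norms independent of the dimension, it approximates every bias-free network of bounded depth, linear width and bounded norms with activations from a broad odd class. It also turns an approximate solution into an exact one at a dimension-free linear rate.

For Bernoulli–Gaussian signals and Gaussian matrices, it therefore converges linearly up to the threshold of Bayes-optimal approximate message passing (AMP), strictly beyond the Donoho–Tanner transition. Under Gaussian noise it attains the Bayes-AMP error. For spatially coupled matrices it converges linearly at every sampling rate above the fraction of nonzero entries, which is the information-theoretic limit.

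## 1 Introduction

We consider the recovery of a sparse vector $x^*\in\mathbb R^n$ from
$$b=Ax^*+\varepsilon,\qquad A\in\mathbb R^{m\times n},\quad m\le n. \tag{1}$$
The classical estimator is the LASSO, which minimizes $\frac12\|b-Ax\|_2^2+\lambda\|x\|_1$. ISTA computes it by alternating gradient steps with the entrywise soft threshold $\eta_\theta(t)=\operatorname{sign}(t)\max(|t|-\theta,0)$.

Gregor and LeCun [1] unfolded ISTA into the trainable network $x^{k+1}=\eta_{\theta^k}(W_1^kb+W_2^kx^k)$. Chen, Liu, Wang and Yin [2] showed that uniform convergence with bounded weights forces $W_2^k-(I-W_1^kA)\to0$. This led them to the coupled network **LISTA-CP**:
$$x^{k+1}=\eta_{\theta^k}\big(x^k+(W^k)^\top(b-Ax^k)\big),\qquad x^0=0,\quad\theta^k\ge0. \tag{2}$$
Its parameters are chosen, for a fixed $A$, to minimize
$$\mathbb E_{x^*,\varepsilon}\|x^K-x^*\|_n^2,\qquad\text{where }\|v\|_n:=\|v\|_2/\sqrt n. \tag{3}$$
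We use $\|\cdot\|_n$ for vectors of every length. A *constant* never depends on $m$ or $n$.

The linear convergence theorem of [2] requires fewer than $(1+1/\tilde\mu)/2$ nonzero entries, where $\tilde\mu$ is a generalized coherence of $A$. When $m/n\to\delta<1$, this allows only $O(\sqrt n)$ of them. The simulations in [2] instead make a fixed fraction of the entries nonzero. That regime is the subject of this paper.

### 1.1 Related Works

The analysis of [2] has been extended to analytic weights [3], varying dictionaries [4] and input-dependent parameters [5], all under coherence conditions. Proximal gradient with continuation converges linearly under restricted eigenvalue conditions [6]. Xin et al. [7] showed that learned weights can relax the isometry conditions of iterative hard thresholding for correlated dictionaries. See [8, 9] for surveys. To our knowledge, no previous guarantee for (2) on Gaussian matrices crosses the $\ell_1$ phase transition [10, 11].

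Other algorithms do cross it. AMP with posterior-mean denoisers does so [12, 13], and spatial coupling takes it to the information limit [13, 14]. AMP was unfolded in [15]. The closest result to ours is by Karan, Shah, Chen and Eldar [16], who prove that an unrolled AMP network with trained denoisers matches Bayes-AMP. Their architecture contains the Onsager term and learnable nonlinearities, and (2) has neither.

Our proofs borrow the register model of narrow networks [17] and the storage of several quantized numbers in one coordinate [18]. They also use truncated $\ell_1$ penalties [19], support selection [2], and subgradient descent with geometrically decreasing steps [20]. The new part is to realize these inside (2) with dimension-free bounds.

### 1.2 Motivations and Contributions

We address three questions suggested by [2]:

- How much accuracy is lost by coupling the weights and using only soft thresholding?
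- Does support selection require a change of architecture?
- With ideal parameters, is LISTA merely a faster route to what LASSO can recover?

**Our Contributions:**

- After a dimension-free increase in depth, the loss of accuracy is arbitrarily small (Theorem 1).
- Plain LISTA-CP can carry out support selection. This upgrades approximate recovery to noise-stable linear convergence (Theorem 2).
- LISTA-CP reaches the Bayes-AMP threshold and error for Gaussian matrices (Theorem 3). It reaches the information limit for spatially coupled matrices (Theorem 4).

Like the guarantees in [2], these are existence theorems for the parameters. All proofs are in the supplementary material.

## 2 Algorithm Description

### 2.1 The Expressive Power of Partial Weight Coupling

Fix $\kappa\ge1$ and $\alpha\in(0,1]$.

**Assumption 1 (Regularity at a set $S$).** We have $\|A\|_2\le\kappa$, and $\|Av\|_2\ge\|v\|_2/\kappa$ for every $v$ with at most $\alpha n$ nonzero entries outside $S$.

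Here $\kappa$ may be large and $\alpha$ small. Regularity at $S$ implies regularity at $\emptyset$.

**Definition 1.** Let $\Phi$ be a finite set of odd Lipschitz functions $\mathbb R\to\mathbb R$, each differing from a linear function by a bounded one. A *reference network of size $(H,\Phi)$* is a map $F:\mathbb R^m\to\mathbb R^n$ of the form
$$v^0=b,\qquad v^j=\varphi_j\Big(\sum_{i<j}M_{ji}v^i\Big)\quad(1\le j\le T),\qquad F(b)=\sum_{j=0}^TM_jv^j.$$
Here $T\le H$, each $v^j$ has length at most $Hn$, all matrices have spectral norm at most $H$, and each $\varphi_j\in\Phi$ acts entrywise.

Examples include a fixed number of layers of uncoupled LISTA, FISTA or AMP, with bounded weights and fixed scalar parameters.

**Theorem 1 (Dimension-free simulation).** *Given $\kappa,\alpha,H,\Phi$ and $\zeta>0$, there are constants $K,C$ such that the following holds for all large $n$. Let $A$ be regular at $\emptyset$, let $F$ be a reference network of size $(H,\Phi)$, and let $b$ be any random vector with $\mathbb E\|b\|_n^2\le H$. Then (2) has parameters with $\|W^k\|_2\le C$ and*
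$$\mathbb E\|x^K-F(b)\|_n^2\le\zeta^2.$$

### 2.2 Support Selection by Soft Thresholding Alone

Two devices underlie our constructions.

**Memory.** We reserve a small fraction of the columns of $A$. The component of the residual in their span can be overwritten by linear steps. Data stored there at a large scale are barely affected by thresholding.

**Probing.** We threshold alternately with and without an offset $t$ on one block of coordinates, and record the changes in the residual. The other blocks contribute an alternating sum of monotone terms, which almost cancels. For a small threshold, what remains reveals $\operatorname{sign}(x_i+t_i)-\operatorname{sign}(x_i)$ on the chosen block.

Probing with $t$ and $-t$ yields $\operatorname{sign}(x_i)\mathbf 1\{|x_i|<|t_i|\}$. Subtracting a multiple of this vector shrinks small entries and spares large ones. This is the principle of support selection, for which [2] introduced a new activation function.

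## 3 Convergence Analysis

**Assumption 2 (Signal model).** The entries of $x^*$ are independent copies of $X$, independent of $A$. The variable $X$ is standard Gaussian with probability $\rho\in(0,1)$ and zero otherwise.

**Theorem 2 (From approximate recovery to linear convergence).** *There is $\tau_0=\tau_0(\rho,\kappa,\alpha)>0$ such that, for every $(H,\Phi)$, there are constants $c,C>0$ with the following property for large $n$. Let $A$ be regular at $\emptyset$, and suppose a reference network of size $(H,\Phi)$ satisfies*
$$\mathbb P\big(\|F(Ax^*)-x^*\|_n\le\tau_0/4\big)\ge1/2.$$
*Then there are weights with $\|W^k\|_2\le C$ and, for each $\sigma\in[0,c]$, thresholds such that*
$$\|x^k-x^*\|_n\le Ce^{-ck}+C\sigma\qquad\text{for all }k\ge0\text{ and all }\|\varepsilon\|_n\le\sigma. \tag{4}$$
*This holds for every $x^*$ at whose support $A$ is regular, outside an event of probability $o(1)$, uniformly in $A$ and $F$. The weights are eventually periodic.*

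Since (4) covers all $k$ at once, $\sigma=0$ gives $x^k\to x^*$ at finite $n$.

We say that LISTA-CP *converges linearly* for a random matrix ensemble if there are constants $c,C$ and parameters as above for which (4) holds with probability tending to one over $(A,x^*)$. The parameters may depend on $A$, but not on $x^*$ or $\varepsilon$.

Let $Z\sim N(0,1)$ be independent of $X$. Put $\operatorname{mmse}(\nu)=\mathbb E(X-\mathbb E[X\mid X+\nu Z])^2$ and
$$\delta_{\rm AMP}=\sup_{\nu>0}\frac{\operatorname{mmse}(\nu)}{\nu^2},\qquad\delta_{\ell_1}=\min_{\lambda\ge0}\Big\{\rho(1+\lambda^2)+(1-\rho)\,\mathbb E\,\eta_\lambda(Z)^2\Big\}.$$
For Gaussian matrices with $m/n\to\delta<\delta_{\ell_1}$, $\ell_1$ minimization fails with probability tending to one [10, 11]. For a noise level $\sigma_w\ge0$, define the decreasing sequence
$$\nu_0^2=\sigma_w^2+\rho/\delta,\qquad\nu_{j+1}^2=\sigma_w^2+\operatorname{mmse}(\nu_j)/\delta. \tag{5}$$
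The Bayes-AMP error is $\mathcal E_{\rm AMP}=\lim_j\operatorname{mmse}(\nu_j)$.

**Theorem 3 (Gaussian matrices).** *Let $A$ have independent $N(0,1/m)$ entries, with $m/n\to\delta\in(0,1)$.*

*(a) If $\delta>\delta_{\rm AMP}$, then LISTA-CP converges linearly. Moreover, $\delta_{\rm AMP}<\delta_{\ell_1}$ for every $\rho\in(0,1)$.*

*(b) Let $\varepsilon\sim N(0,\sigma_w^2I)$ be independent of $(A,x^*)$. For each $\zeta>0$ there are constants $K,C$ such that, with probability tending to one over $A$, some parameters with $\|W^k\|_2\le C$ make the loss (3) at most $\mathcal E_{\rm AMP}+\zeta$.*

**Discussion:** For $\delta_{\rm AMP}<\delta<\delta_{\ell_1}$, LISTA-CP recovers $x^*$ although the convex problem it was derived from does not. For example, at $\rho=0.4$ the thresholds are numerically about $0.59$ [13] and $0.75$.

Bayes-AMP is optimal among general first-order methods [21]. When $\sigma_w>0$ and (5) has a unique fixed point, $\mathcal E_{\rm AMP}$ is the limiting minimum mean squared error [22]. In that case (b) says that deep LISTA-CP is asymptotically as good for (3) as any estimator.

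If the matrix may be designed, the remaining gap closes.

**Theorem 4 (The information limit).** *For every $\delta\in(\rho,1)$ there is a spatially coupled Gaussian ensemble with $\limsup m/n\le\delta$ for which LISTA-CP converges linearly. Here $n$ runs through the multiples of a fixed integer.*

The threshold $\rho$ is optimal. With fewer measurements than nonzero entries, $x^*$ is undetermined even when its support is known.

## 4 Conclusions

The coupled soft-thresholding network is not confined to the recovery region of LASSO. With bounded weights and a dimension-free linear rate, it reaches the Bayes-AMP threshold on Gaussian matrices and the information limit on spatially coupled ones.

Our constants are very large, and we report no experiments. We do not show that gradient training finds these parameters, and we do not prove a converse to Theorem 3(a).

---

# Supplementary Material

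**Some notation.** Let $\chi_\theta(t)=t-\eta_\theta(t)$, which clips $t$ to $[-\theta,\theta]$, and let $\chi=\chi_1$. We write $A_I$ for a column submatrix and $A^+$ for the pseudoinverse. "W.h.p." means with probability $1-o(1)$.

Reserve a set $I_0$ of $2d$ coordinates, where $d\le\alpha n/4$. Split $x=(x_0,z)$ and $A=[A_0,A_1]$ accordingly, and put
$$\Pi=I-A_0A_0^+,\qquad\tilde A=\Pi A_1,\qquad\tilde b=\Pi b,\qquad r=\tilde b-\tilde Az=\Pi(b-Ax).$$
Suppose $A$ is regular at $S$. Then $\|A_0^+\|_2\le\kappa$ and $\|\tilde A\|_2\le\kappa$. Since $\tilde Av=A(-A_0^+A_1v,\,v)$,
$$\|\tilde Av\|_2\ge\|v\|_2/\kappa\quad\text{if $v$ has at most $\alpha n/2$ nonzero entries outside $S$.} \tag{6}$$

A *program* acts on $z$ and on a memory $u=(w,y)$ made of two *registers* $w,y\in\mathbb R^d$. It is a finite list of instructions of two kinds:

- *Linear:* $(z,u)\leftarrow(z,u)+P(r,u)$ for a fixed matrix $P$.
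- *Threshold:* $z\leftarrow\eta_\theta(z)$, with $u$ unchanged.

## A Proof of Theorem 1

We first prove two lemmas, assuming that $A$ is regular at $\emptyset$.

**Lemma 1 (Memory).** *For fixed $b$ and $\Lambda\ge1$, identify $x$ with $(z,u)$ through*
$$u=\Lambda^{-1}A_0^+(b-Ax),\qquad\text{equivalently}\qquad x_0=A_0^+(b-A_1z)-\Lambda u. \tag{7}$$
*Consider a program with $\ell$ instructions, matrices of norm at most $B$, and thresholds at most $\bar\theta$. There are $\ell$ layers of (2) that, from any starting state, follow the program's states $(z,u)$ within*
$$\ell(1+\kappa B)^\ell\kappa^2\bar\theta/\Lambda$$
*in $\|\cdot\|_n$. Each linear instruction is executed exactly. The weights do not depend on the thresholds, and their norms are bounded in terms of $\kappa,B,\Lambda$.*

*Proof.* Both $r$ and $u$ are bounded linear functions of $b-Ax$. So are the increments $\Delta z,\Delta u$ of a linear instruction, and so is $\Delta x_0=-A_0^+A_1\Delta z-\Lambda\Delta u$. The instruction is therefore a layer with threshold zero.

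For a threshold instruction, use the layer with $W=0$. It maps $z$ to $\eta_\theta(z)$ and changes $u$ by $\Lambda^{-1}A_0^+A\chi_\theta(x)$. This change has $\|\cdot\|_n$-norm at most $\kappa^2\theta/\Lambda$. Every instruction is $(1+\kappa B)$-Lipschitz in $(z,u)$, which gives the bound. ∎

Let $I$ be a set of at most $d$ coordinates of $z$, and let $t\in\mathbb R^I$ be a linear function of one register. A *probe* with parameters $\theta>0$ and $L\ge1$ repeats the following $L$ times:
$$z_I\leftarrow z_I+t,\qquad z\leftarrow\eta_\theta(z),\qquad z_I\leftarrow z_I-t,\qquad z\leftarrow\eta_\theta(z).$$

**Lemma 2 (Probing).** *For any matrix $M$, one can insert linear instructions with matrices $\pm(L\theta)^{-1}M\tilde A_I^+$ so that the probe adds $M(p_I+\xi)$ to the other register. With $z$ denoting the initial state:*

1. *Each entry of $z$ has net change at most $2L\theta$. Also $|p_i|\le2$ and $\|\xi\|_n\le\kappa^2/L$.*
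2. *If $z_I=0$, then $p_I=2\chi(t/\theta)$ and $z_I$ ends at zero. If $z=0$, then also $\xi=0$ and $z$ ends at zero.*
3. *If $i\in I$ and both $|z_i|$ and $|z_i+t_i|$ exceed $2L\theta$, then $p_i=\operatorname{sign}(z_i+t_i)-\operatorname{sign}(z_i)$.*

*Proof.* Let $z^{(j)}$ be the argument of the $j$-th threshold, and define
$$p=\frac1{L\theta}\sum_{j=1}^{2L}(-1)^{j+1}\chi_\theta(z^{(j)}).$$
The $j$-th threshold increases $r$ by $\tilde A\chi_\theta(z^{(j)})$. Subtract $(-1)^{j+1}(L\theta)^{-1}M\tilde A_I^+r$ from the target register just before it, and add the same expression just after it. By (6), $\tilde A_I^+\tilde A_I$ is the identity. So the total added is $M(p_I+\xi)$, where $\xi=\tilde A_I^+\tilde A_{I^c}p_{I^c}$.

For $i\notin I$, the numbers $\chi_\theta(z_i^{(j)})$ have a common sign and nonincreasing magnitudes. Their alternating sum has magnitude at most $\theta$, so $|p_i|\le1/L$. This bounds $\xi$. The rest of claim 1 follows from $|\chi_\theta|\le\theta$.

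If $z_I=0$, each repetition takes $z_I$ through $t$, $\eta_\theta(t)$, $-\chi_\theta(t)$ and $0$. This gives claim 2.

Before any threshold, the earlier ones have moved an entry by at most $(2L-1)\theta$. Under the hypothesis of claim 3, every clip is therefore saturated with the stated sign. ∎

**Proof of Theorem 1.** All errors below are measured by $(\mathbb E\|\cdot\|_n^2)^{1/2}$.

**Step 1: simple activations.** Call a function *simple* if it is odd, bounded, continuous and piecewise linear with finitely many pieces. Every simple function is a finite linear combination of functions $t\mapsto\chi(at)$.

Absorb the linear parts of the $\varphi_j$ into the matrices, and rescale so that $|\varphi_j|\le1$. Interpolate $\varphi_j$ on a fine symmetric grid of a long interval, and extend by constants. This gives a simple function within $\zeta'(1+|t|)$ of $\varphi_j(t)$, for any chosen $\zeta'>0$, with no larger Lipschitz constant. The replacement changes $F(b)$ by $O(\zeta')$.

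We may thus assume that all activations are simple and bounded by one. Note that $F(0)=0$ and that $F$ has a bounded Lipschitz constant.

**Step 2: reserving coordinates.** Let $d=\lfloor\omega n\rfloor$ for a small constant $\omega\le\alpha/4$. Among $\lfloor n/(3d)\rfloor$ disjoint sets of size $3d$, some set $J$ satisfies
$$\mathbb E\big[\|A_J^\top b\|_n^2+\|F(b)_J\|_n^2+\|A_J^\top AF(b)\|_n^2\big]=O(\omega). \tag{8}$$
Split $J$ into the reserved set $I_0$ and a set $I$ of size $d$. We have $\|A_0^+v\|_2\le\kappa^2\|A_J^\top v\|_2$ for all $v$. Hence $b-\tilde b$ and $F(b)-F(\tilde b)$ have size $O(\sqrt\omega)$.

Suppose the network ends with $u=0$ and with $z$ within $\sqrt\omega$ of the vector $z^\sharp$ that equals $F(\tilde b)$ off $J$ and vanishes on $I$. By (8), $(0,z)$ is within $O(\sqrt\omega)$ of $F(b)$. By (7), $x_0$ is then within $O(\sqrt\omega)$ of $A_0^+(b-AF(b))$, which has size $O(\sqrt\omega)$ by (8).

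The total error is $O(\sqrt\omega)$. Fix $\omega$ small enough. It remains to approximate $z^\sharp$ to arbitrary accuracy.

**Step 3: storing all hidden vectors in one register.** Cut the hidden vectors of $F(\tilde b)$ into pieces of length $d$, padding with zeros. After relabeling, there is a bounded number $N$ of pieces, with
$$v^j=\varphi_j\Big(M_{j0}\tilde b+\sum_{1\le i<j}M_{ji}v^i\Big)\in[-1,1]^d,\qquad F(\tilde b)=M_0\tilde b+\sum_{j=1}^NM_jv^j.$$

Let $q$ be a large integer. For $0\le l<q$, define a simple function $Q_l$ as follows. On each $[k,k+1]\subset[0,q]$ with $k$ an integer, it equals $k$ up to $k+l/q$, rises linearly to $k+1$ at $k+(l+1)/q$, and then stays there. It is odd, and constant beyond $q$. Thus $|Q_l(t)-t|\le1$ on $[-q,q]$. For each $t$, the value $Q_l(t)$ is an integer for all but at most one $l$.

The numbers $\sum_{j=1}^N(3q)^ja_j$ with integers $|a_j|\le q$ are distinct and form a symmetric set. Linear interpolation gives simple functions $D_j$, bounded by one, that map each such number to $a_j/q$. Starting from $w^0=0$, define
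$$y^j=M_{j0}\tilde b+\sum_{1\le i<j}M_{ji}D_i(w^{j-1}),\qquad a^j=Q_{l_j}\big(q\varphi_j(y^j)\big),\qquad w^j=w^{j-1}+(3q)^ja^j. \tag{9}$$

By averaging, choose $l_1,l_2,\dots$ in turn so that each $a^j$ has at most $d/q$ noninteger entries in expectation. Outside a set of coordinates of expected size at most $Nd/q$, we have $D_i(w^j)=a^i/q$ for all $i\le j$. So these two vectors are within $2\sqrt{N/q}$ of each other. The error $e_j$ between $a^j/q$ and $v^j$ therefore satisfies
$$e_j\le1/q+C\sum_{i<j}\big(e_i+2\sqrt{N/q}\big),$$
with $C$ independent of $q$. Hence $M_0\tilde b+\sum_jM_jD_j(w^N)$ is within $O(q^{-1/2})$ of $F(\tilde b)$. Fix $q$ large.

**Step 4: the program.** Initially $z=0$, so $r=\tilde b$. Clear the memory. By Lemma 2(2), probes on $I$ with $L=\theta=1$ can add $Mf(w)$ to $y$, or $Mf(y)$ to $w$, for any simple $f$. They do so exactly and leave $z=0$. A program of bounded length thus computes (9).

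Next add $(M_0r)_{J^c}=(M_0\tilde b)_{J^c}$ to $z_{J^c}$. For each $j$, clear $y$, load $D_j(w^N)$ into it by probes on $I$, and add $(M_jy)_{J^c}$ to $z_{J^c}$. These probes use parameters $L,\theta$ and offsets of the form $t=\theta aw^N$.

We have $z_I=0$ between probes. By Lemma 2, this stage adds an error $O(1/L+L\theta)$, with a constant independent of $L$ and $\theta$. Choose $L$ large and then $\theta$ small. Finally clear the memory.

The length, matrix norms and thresholds of this program are bounded independently of $n$, because the $l_j$ range over a fixed finite set. Apply Lemma 1 with a large constant $\Lambda$. The last instruction gives $u=0$ exactly, as Step 2 requires. ∎

## B Proof of Theorem 2

Take $d=\lfloor\alpha n/4\rfloor\ge\alpha n/5$ and reserve the first $2d$ coordinates. Split the others into $N$ blocks of size $d$, the last possibly shorter. Then $Nd\le n$ and $N\le5/\alpha$.

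Write $x^*=(x_0^*,z^*)$, $S=\operatorname{supp}z^*$ and $h=z-z^*$, so that $r=\Pi\varepsilon-\tilde Ah$. Assume $A$ is regular at $\operatorname{supp}x^*$, and set
$$c_0=\frac{\sqrt{\alpha/2}}{1+\kappa^2},\qquad\beta=\Big(\frac{c_0}{20}\Big)^2,\qquad\gamma_0=\frac{c_0}{200\kappa^2}.$$

Steps 1–4 construct a program, called a *period at scale $\tau$*. W.h.p. over $x^*$, it has the following property simultaneously for all $\tau\le\tau_0$, all starting states and all noise vectors:
$$\|h\|_n\le\tau,\quad\|\varepsilon\|_n\le\gamma:=\gamma_0\tau\quad\Longrightarrow\quad\|h_{\rm end}\|_n\le\tau/2. \tag{10}$$

**Step 1: an error bound.** For any $h$, obtain $\bar h$ by zeroing the entries on $S$ and the $\lfloor\alpha n/2\rfloor$ largest entries outside $S$. Every entry of $\bar h$ has magnitude at most $2\|h_{S^c}\|_1/(\alpha n)$. Hence $\|\bar h\|_n\le\sqrt{2/\alpha}\,\|h_{S^c}\|_1/n$.

Applying (6) to $h-\bar h$ gives $\|h\|_n\le\kappa\|\tilde Ah\|_n+(1+\kappa^2)\|\bar h\|_n$. Since $c_0\kappa\le1$,
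$$\|h_{S^c}\|_1/n\ge c_0\|h\|_n-\|\tilde Ah\|_n. \tag{11}$$

**Step 2: offsets of the right size.** The network has no bias terms, so we obtain offsets from the shrinkage itself.

Let $g=\operatorname{sign}(z^*)$. W.h.p. $\|g\|_n^2\ge\rho/4$, and then $\|\tilde Ag\|_n\ge\sqrt\rho/(2\kappa)$ by (6). Let $G\in\mathbb R^{d\times m}$ have independent $N(0,1/n)$ entries. Given $x^*$, the entries of $G\tilde Ag$ are independent $N(0,\|\tilde Ag\|_n^2)$.

Put $a=\beta\sqrt\rho/(4\kappa)$. Each entry lies in $[-a,a]$ with probability at most $0.4\beta$. Also $\|G\|_2\le3$ w.h.p. By Fubini's theorem we can fix a $G$ of norm at most $3$ such that, w.h.p. over $x^*$, at most $\beta d/2$ entries of $G\tilde Ag$ lie in $[-a,a]$.

Choose $R\ge1$ with $36(3\kappa/R)^2/a^2\le\alpha\beta/10$, and put $R_1=(R+1)/\sqrt\beta$. The period begins with
$$u\leftarrow0,\qquad z\leftarrow\eta_{R\tau}(z),\qquad w\leftarrow\frac{4R_1}{aR}\,Gr.$$
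Now $\|h\|_n\le(R+1)\tau$ and $\|r\|_n\le3\kappa R\tau$.

Let $t$ consist of a copy of $w$ on each block, truncated on the last. Then $\|t\|_n=O(\tau)$. By Markov's inequality there is $R_2\ge R_1$, depending only on $\rho,\kappa,\alpha$, such that at most $\beta n$ entries of $t$ exceed $R_2\tau$ in magnitude. Set
$$\tau_0=\frac{\min(\beta,R^{-2})}{4R_2}.$$
By the law of large numbers, w.h.p.
$$\#\{i:0<|z_i^*|\le4R_2\tau_0\}\le\min(\beta,R^{-2})\,n. \tag{12}$$

By (12), $\eta_{R\tau}(z^*)$ is within $\tau$ of $z^*-R\tau g$ in $\|\cdot\|_n$. Soft thresholding is nonexpansive, so after the threshold $\|h+R\tau g\|_n\le2\tau$. Therefore
$$r=R\tau(\tilde Ag+e),\qquad\|e\|_n\le3\kappa/R.$$
By the choice of $R$, at most $\beta d/2$ entries of $Ge$ have magnitude at least $a/2$. So all but $\beta d$ entries of $w$, and all but $\beta n$ entries of $t$, have magnitude at least $2R_1\tau$.

**Step 3: support selection.** Put $L=\lceil N\kappa^2/\sqrt\beta\rceil$ and $\theta=\sqrt\beta\,\gamma/(4NL)$. A *sweep* treats each block $I$ in turn. It clears $y$, probes with $t_I$ and with $-t_I$ using $M=(\gamma/2)\,\mathrm{Id}$, and adds the result to $z_I$.

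Let $f_I=-(p_I^++p_I^-)/2$, where $p^\pm$ come from the two probes. During a sweep, the thresholds move each entry by at most $4NL\theta=\sqrt\beta\,\gamma$. By Lemma 2(1), the sweep has the form
$$z\leftarrow z-\gamma(f+\xi),\qquad|f_i|\le2,\qquad\|\xi\|_n\le2\sqrt\beta.$$
By Lemma 2(3), in terms of $z$ at the start of the sweep,
$$f_i=\operatorname{sign}(z_i)\ \text{ if }\gamma<|z_i|<|t_i|-\gamma,\qquad f_i=0\ \text{ if }|z_i|>|t_i|+\gamma. \tag{13}$$

Suppose $\|h\|_n\le(R+1)\tau$ at the start of the sweep. Call $i$ *good* if
$$2R_1\tau\le|t_i|\le R_2\tau,\qquad|h_i|\le R_1\tau,\qquad|z_i^*|\notin(0,4R_2\tau].$$
By Step 2, (12) and Markov's inequality, at most $4\beta n$ indices are not good. From (13) and $|f_i|\le2$:

- for good $i\in S$, we have $f_i=0$;
- for good $i\notin S$, we have $f_ih_i\ge|h_i|-3\gamma$;
- for every other $i$, we have $f_ih_i\ge-2|h_i|$.

Summing, and using Cauchy–Schwarz and (11),
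$$\frac{\langle f+\xi,h\rangle}n\ge\frac{\|h_{S^c}\|_1}n-3\gamma-8\sqrt\beta\,\|h\|_n\ge\frac{c_0}2\|h\|_n-\|\tilde Ah\|_n-3\gamma. \tag{14}$$

**Step 4: contraction over one period.** A *round* is a sweep followed by the gradient step $z\leftarrow z+\kappa^{-2}\tilde A^\top r$. Let $h'$ and $h''$ be the errors after these two operations.

We have $\|f+\xi\|_n\le3$, and hence $\|\tilde Ah\|_n\le\|\tilde Ah'\|_n+3\kappa\gamma$. By (14),
$$\|h'\|_n^2\le\|h\|_n^2-c_0\gamma\|h\|_n+2\gamma\|\tilde Ah'\|_n+(15+6\kappa)\gamma^2.$$
Expanding the square and using $\|\tilde A\|_2\le\kappa$,
$$\|h''\|_n^2\le\|h'\|_n^2+\kappa^{-2}\big(\|\varepsilon\|_n^2-\|\tilde Ah'\|_n^2\big).$$
Since $2\gamma s-s^2/\kappa^2\le\kappa^2\gamma^2$ for all $s$,
$$\|h''\|_n^2\le\|h\|_n^2-c_0\gamma\|h\|_n+23\kappa^2\gamma^2\le\|h\|_n^2-c_0\gamma\big(\|h\|_n-\tau/8\big).$$

If $\|h\|_n\ge\tau/4$, the squared error falls by at least $c_0\gamma_0\tau^2/8$. Otherwise $\|h''\|_n\le\tau/2$. Thus the hypothesis $\|h\|_n\le(R+1)\tau$ persists, and an error of at most $\tau/2$ stays at most $\tau/2$.

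Run $\lceil8(R+1)^2/(c_0\gamma_0)\rceil$ rounds and clear the memory. This completes the period and proves (10).

The period has bounded length, and its thresholds are proportional to $\tau$. Its matrices are bounded and independent of $\tau$, because $\gamma$ and $\theta$ enter them only through $\gamma/\theta$. By Lemma 1, a single constant $\Lambda$ gives layers of (2) that satisfy (10) at every scale, with $3\tau/4$ in place of $\tau/2$.

**Step 5: the warm start.** Apply Theorem 1 to $b=Ax^*$ with $\zeta=\tau_0/8$, enlarging $H$ if necessary. By Markov's inequality and the hypothesis on $F$, the set
$$\mathcal G=\{v:\|x^K(Av)-v\|_n\le\tau_0/2,\ \|v\|_\infty\le\log n\}$$
contains $x^*$ with probability at least $1/5$ for large $n$.

Apply McDiarmid's inequality to the Hamming distance from $\mathcal G$. It shows that w.h.p. $x^*$ differs from some $v\in\mathcal G$ in at most $n^{2/3}$ entries. Also $\|x^*\|_\infty\le\log n$ w.h.p., so $\|x^*-v\|_n=o(1)$.

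The map $b\mapsto x^K(b)$ has a bounded Lipschitz constant. Hence, for a small constant $c\le\gamma_0\tau_0$, w.h.p.
$$\|x^K(Ax^*+\varepsilon)-x^*\|_n\le\tau_0\qquad\text{for all }\|\varepsilon\|_n\le c.$$

**Step 6: the bound at every layer.** After these $K$ layers, run periods at the scales
$$\tau_j=\max\{(3/4)^j\tau_0,\ \sigma/\gamma_0\},\qquad j=0,1,2,\dots$$
By induction, $\|h\|_n\le\tau_j$ at the start of period $j$. At the end of each period $u=0$, so (7) gives $x_0-x_0^*=A_0^+(\varepsilon-A_1h)$. The full error at the start of period $j$ is therefore $O(\tau_j)$.

Every layer satisfies
$$\|x^{k+1}-x^*\|_n\le C\|x^k-x^*\|_n+C\sigma+\theta^k.$$
So the error is $O(\tau_j)$ throughout period $j$. In the first $K$ layers it is $O(1)$, because $\|x^k\|_n=O(\|b\|_n)$ and $\|x^*\|_n\le2$ w.h.p. The periods have bounded length, and (4) follows after adjusting $c$ and $C$. ∎

## C Proofs of Theorems 3 and 4

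**Definition 2.** A *block ensemble of rate $\delta'>0$* has independent centered Gaussian entries of variance $O(1/n)$. Its columns are split into a fixed number $\ell$ of equal groups. The groups are assigned disjoint sets of at least $\delta'n/\ell$ rows each. On its own rows, a group has entry variances at least $c/n$ for a constant $c>0$.

**Lemma 3.** *For a block ensemble of rate $\delta'$, there are constants $\kappa,\alpha$ such that $A$ is regular at $\emptyset$ w.h.p. If $\delta'>\rho$, the same holds at $\operatorname{supp}x^*$.*

*Proof.* We prove the second claim. The first is the same argument with $\rho=0$.

The standard norm bound for Gaussian matrices gives $\|A\|_2=O(1)$ w.h.p. Choose $\rho'\in(\rho,\min(\delta',1))$ and $\alpha=(\rho'-\rho)/(2\ell)$. W.h.p., every $v$ in Assumption 1 is supported on a set $T$ with at most $\rho'n/\ell$ columns in each group. Fix such a $T$.

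Let $Y$ have $M=\lceil\delta'n/\ell\rceil$ rows and $k\le\rho'n/\ell$ columns. Suppose its entries are independent Gaussians with arbitrary means and variances at least $c/n$. For a unit vector $v$, the Gaussian density bound gives $\mathbb P(\|Yv\|_2\le2s)\le(Cs)^M$. An $(s/B)$-net of the sphere then gives, for $s\le B$,
$$\mathbb P\big(\|Y\|_2\le B,\ \sigma_{\min}(Y)\le s\big)\le(3B/s)^k(Cs)^M. \tag{15}$$
For each constant $B$, a small enough constant $s$ makes this at most $4^{-n}$.

Restrict $A_T$ to $M$ assigned rows per group, obtaining an $\ell\times\ell$ block matrix. Apply (15) to its first diagonal block, and use that block's left inverse to eliminate the blocks below it. Continue down the diagonal. At each stage, the current diagonal block is the original one plus a matrix independent of it. Its norm is bounded if the earlier stages succeeded and $\|A\|_2=O(1)$. So (15) applies conditionally at every stage.

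Apart from the failure of the norm bound on $A$, all stages succeed with probability at least $1-\ell4^{-n}$. Bounded row operations have then produced a bounded block triangular matrix whose diagonal blocks have bounded left inverses. Back substitution bounds $\sigma_{\min}(A_T)$ below by a constant. A union bound over at most $2^n$ sets $T$ finishes the proof. ∎

We use two published results on the AMP iteration
$$e^j=b-A\hat x^j+o_je^{j-1},\qquad\hat x^{j+1}=\varphi_j(\hat x^j+A^\top e^j),\qquad\hat x^0=0,\quad e^{-1}=0. \tag{16}$$
Here $\varphi_j(t)=\mathbb E[X\mid X+\nu_jZ=t]$, $o_0=0$, and $o_j=\delta^{-1}\mathbb E\varphi_{j-1}'(X+\nu_{j-1}Z)$.

**Fact 1** ([12, Theorem 1]). *For the matrices of Theorem 3 and Gaussian noise of level $\sigma_w\ge0$, we have $\|\hat x^{j+1}-x^*\|_n^2\to\operatorname{mmse}(\nu_j)$ in probability for each fixed $j$.*

**Fact 2** (the construction and noiseless recovery theorem of [14], for a prior of information dimension $\rho$). *For every $\delta>\rho$ there is a block ensemble of some rate $\delta'>\rho$, with $\limsup m/n\le\delta$, whose noiseless AMP iterates satisfy*
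$$\lim_{j\to\infty}\limsup_{n\to\infty}\|\hat x^j-x^*\|_n^2=0\quad\text{almost surely.}$$
*The iteration has the form (16) with a fixed number of row and column groups. The blocks of $A^\top$ are multiplied by scalars, $o_j$ depends on the row group, and $\nu_j$ depends on the column group.*

The cited papers use empirical averages for the $o_j$. These converge to deterministic limits by state evolution. Every step is Lipschitz, so using the limits changes any fixed iterate by $o(1)$ in $\|\cdot\|_n$.

For our prior,
$$\mathbb E[X\mid X+\nu Z=t]=\frac t{1+\nu^2}\left(1+\frac{1-\rho}\rho\,\frac{\sqrt{1+\nu^2}}\nu\,e^{-t^2/(2\nu^2(1+\nu^2))}\right)^{-1}.$$
This function is odd, has bounded first and second derivatives, and differs from $t/(1+\nu^2)$ by a bounded function. So when $\|A\|_2\le\kappa$, each fixed iterate in Facts 1 and 2 is a reference network of fixed size.

**Proof of Theorem 3.**

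**Step 1: linear convergence.** Revealing whether $X=0$ can only reduce the estimation error. Hence $\operatorname{mmse}(\nu)\ge\rho\nu^2/(1+\nu^2)$ and $\delta_{\rm AMP}\ge\rho$. For $\delta>\delta_{\rm AMP}$, Lemma 3 with $\ell=1$ gives regularity at $\operatorname{supp}x^*$ w.h.p. This fixes $\kappa$, $\alpha$ and $\tau_0$.

With $\sigma_w=0$, (5) gives $\nu_{j+1}^2\le(\delta_{\rm AMP}/\delta)\nu_j^2$. So $\operatorname{mmse}(\nu_j)<\tau_0^2/16$ for some fixed $j$. By Fact 1, w.h.p. over $A$ the network $F=\hat x^{j+1}$ satisfies the hypothesis of Theorem 2. This proves linear convergence.

**Step 2: the strict gap.** The function minimized in $\delta_{\ell_1}$ has negative derivative at zero. Its minimizer $\lambda$ is therefore positive, and $\delta_{\ell_1}>\rho$.

The risk $\mathbb E(\eta_\lambda(\mu+Z)-\mu)^2$ has derivative $2\mu\,\mathbb P(|\mu+Z|\le\lambda)$ in $\mu$. It thus increases strictly to $1+\lambda^2$ as $|\mu|\to\infty$. Using the estimator $\eta_{\lambda\nu}$, we get $\operatorname{mmse}(\nu)/\nu^2<\delta_{\ell_1}$ for every $\nu>0$.

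This ratio is continuous and tends to zero as $\nu\to\infty$. As $\nu\to0$, hard thresholding at $\nu^{3/4}$ has risk $o(\nu^2)$ given $X=0$, and risk at most $\nu^2+O(\nu^{9/4})$ given $X\ne0$. So the upper limit of the ratio at zero is at most $\rho<\delta_{\ell_1}$. Its supremum is therefore strictly below $\delta_{\ell_1}$.

**Step 3: Gaussian noise.** By Lemma 3, $A$ is regular at $\emptyset$ w.h.p. Choose $j$ with $\operatorname{mmse}(\nu_j)\le\mathcal E_{\rm AMP}+\zeta/2$, and let $F=\hat x^{j+1}$.

On the event $\|A\|_2\le\kappa$, the error $\|F(b)-x^*\|_n^2$ is at most $C(\|x^*\|_n^2+\|\varepsilon\|_n^2)$, which is uniformly integrable. Fact 1 therefore gives
$$\mathbb E\big[\|F(b)-x^*\|_n^2\,\big|\,A\big]\to\operatorname{mmse}(\nu_j)\quad\text{in probability.}$$
Apply Theorem 1 conditionally on $A$, with a sufficiently small error. The triangle inequality gives (b). ∎

**Proof of Theorem 4.** Take the ensemble of Fact 2. Lemma 3 gives regularity at $\operatorname{supp}x^*$ w.h.p., which fixes $\kappa$, $\alpha$ and $\tau_0$. By Fact 2, for a large fixed $j$ we have $\|\hat x^j-x^*\|_n\le\tau_0/4$ w.h.p.; here we use that the limiting error at each $j$ is deterministic, by the state evolution in [14]. Thus, w.h.p. over $A$, the network $F=\hat x^j$ satisfies the hypothesis of Theorem 2, and (4) follows. ∎
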